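# Variational Analysis of a Degenerate Composite Function: Exact Bounds for the Lower Second Order Epi-derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ioffe's formula for the lower second order epi-derivative of $g(F(x))$, with $g$ convex, rests on a first order regularity hypothesis. We replace it by a finite codimension condition, which is no restriction when the target space is finite dimensional. For each nonzero direction we compute the minimum and the supremum of the epi-derivative over all strictly differentiable maps $F$ with a given second order Taylor polynomial. This gives a necessary and sufficient condition for the formula to hold for all these maps. As an application, the formula is proved without regularity for almost all second derivatives in two cases: when the codimension is zero and the source space is separable, and when the spaces are finite dimensional and $g$ is semialgebraic.

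## 1. INTRODUCTION

Let $X$ and $Y$ be Banach spaces, let $g:Y\to(-\infty,+\infty]$ be convex and finite at $\bar y$, and let $F$ map a neighborhood of $\bar x\in X$ into $Y$ so that

$$F(\bar x+x)=\bar y+Ax+w(x)+o(\|x\|^2).\tag{1.1}$$

Here $A$ is a bounded linear operator and $w$ is a continuous homogeneous quadratic map. The lower second order epi-derivative of $f=g\circ F$ with respect to $x^*\in X^*$ is

$$f''_-(h)=f''_-(\bar x,x^*;h)=\liminf_{t\to+0,\ h'\to h}t^{-2}\big[f(\bar x+th')-f(\bar x)-t\langle x^*,h'\rangle\big].\tag{1.2}$$

Put

$$G_t(h,v)=t^{-2}\big[g(\bar y+tAh+t^2v)-g(\bar y)-t\langle x^*,h\rangle\big],\qquad G(h,v)=\liminf_{t\to+0,\ (h',v')\to(h,v)}G_t(h',v').$$

The main theorem of Ioffe [7] states that

$$f''_-(h)=G(h,w(h))\tag{1.3}$$

unless $f''_-$ takes the value $-\infty$. There $F$ is $C^1$ and twice Fréchet differentiable at $\bar x$, and $g$ is l.s.c. at $\bar y$. With $L$ the closed span of $\operatorname{dom}g-\bar y$, the regularity hypothesis is the following.

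**(H)** $\operatorname{Im}A+L=Y$, and at some point of $\bar y+\operatorname{Im}A$ the function $g$ is finite and continuous relative to $\bar y+L$.

This theorem followed the formulas of Rockafellar [13] and Cominetti [3] for special outer functions. Penot observed that Robinson's condition can replace (H); see the note added in proof in [7], and also [11]. Mohammadi, Mordukhovich and Sarabi [9, 10] obtained finite dimensional chain rules under metric subregularity. They assume, among other things, that the outer function is parabolically regular and Lipschitz on its domain. Lower estimates need no qualification at all, as Benko and Mehlitz [2] emphasize. For degenerate constraints there are sufficient conditions of second order, such as 2-regularity [1] and pseudo-subregularity [5].

The right side of (1.3) depends on $F$ only through its Taylor polynomial. We ask how much that polynomial determines about the left side. Our only standing hypothesis, condition (C) below, says roughly that $\operatorname{dom}g-\bar y-\operatorname{Im}A$ has nonempty interior in a closed subspace of finite codimension. The origin need not belong to this interior, and (C) always holds if $\dim Y<\infty$.

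Under (C) we find, for $h\ne0$, both extremes of $f''_-(h)$ over all maps that satisfy (1.1) and are strictly differentiable at $\bar x$. The minimum is Ioffe's expression. If $X$ is finite dimensional and the codimension is zero, the supremum is

$$\liminf_{s\to+0,\ h'\to h}G\big(h',w(h')-se\big),$$

where $e$ is the interior point given by (C). In positive codimension the supremum is described by an extension problem for maps into a sphere.

Equality of the two extremes is therefore the weakest hypothesis on the Taylor polynomial that guarantees (1.3) in this class of maps. It requires no second order regularity of $g$, and it can hold when 2-regularity and metric subregularity both fail. It is not implied by subregularity of an individual $F$, which depends on the remainder in (1.1).

Several ingredients are borrowed. The correction of a point by a small convex combination comes from the basic lemma of [7], and we combine it with the Lyusternik–Graves iteration. The relation between stable zeros and extension of maps into spheres is classical [6]. Franek and Krčál [4] give a quantitative form for continuous systems on compact sets, and their proof also damps an extension by a small positive factor. Here the sets in question depend on the scale $t$ and on the level of the difference quotient, and they need not be closed or relatively compact.

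Section 2 states the main theorem and derives from it Ioffe's theorem and a criterion for polyhedral $g$. Section 3 contains the proof. Section 4 shows that, in the two cases named in the abstract, failure of (1.3) is exceptional. It ends with an example in which this conclusion is false for a general convex $g$.

## 2. THE MAIN THEOREM: STATEMENT AND COROLLARIES

The data $g,\bar y,A,x^*$ are fixed throughout, and $B_X$ denotes the closed unit ball of $X$. Let $\mathcal J=\mathcal J(w)$ be the class of maps that satisfy (1.1) and are strictly differentiable at $\bar x$. It contains the maps considered in [7]. For $F\in\mathcal J$ put

$$w_t(h)=t^{-2}\big[F(\bar x+th)-\bar y-tAh\big].$$

The quotient in (1.2) equals $G_t(h',w_t(h'))$. On every bounded set,

$$w_t\to w\ \text{uniformly},\qquad t\operatorname{Lip}(w_t)\to0\qquad(t\to+0).\tag{2.1}$$

The functions $G$ and $f''_-$ are l.s.c. We shall also use the upper limit

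$$G^+(z)=\sup_{\varepsilon>0}\ \limsup_{t\to+0}\ \inf_{\|z'-z\|\le\varepsilon}G_t(z'),\qquad z=(h,v),$$

and the upper epi-derivative $f''_+$, defined in the same way from the quotients in (1.2). If the spaces are finite dimensional and $g$ is semialgebraic, then $G=G^+$. Indeed, the infimum over a Euclidean ball is then semialgebraic in $t$, so it has a limit.

Set

$$\Omega(x^*)=\{y^*\in\partial g(\bar y):A^*y^*=x^*\},\qquad D=\operatorname{dom}g-\bar y-\operatorname{Im}A,$$

$$K(x^*)=\{h:\langle y^*,Ah\rangle\le\langle x^*,h\rangle\ \text{for all }y^*\in\partial g(\bar y)\}.$$

Our hypothesis is as follows.

**(C)** There are a closed subspace $M\supset D$ of finite codimension in $Y$, a closed bounded convex set $N\subset Y$ on which $g$ is bounded above, a vector $e\in M$, and numbers $k,\rho>0$ such that
$$e+2\rho B_M\subset N-\bar y-A(kB_X).$$

It holds in each of the following cases.

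- If $\dim Y<\infty$, take $M=\operatorname{span}D$, any $e$ in the relative interior of $D$, and a suitable polytope $N\subset\operatorname{dom}g$.
- Suppose $g$ is l.s.c. and $e$ is an interior point of $D$ relative to a closed subspace $M\supset D$ of finite codimension. By the Robinson–Ursescu theorem [12], a continuous affine map between Banach spaces, restricted to a closed convex set, is open at each point mapped into the interior of its image. Apply this to $(y,r,u)\mapsto y-\bar y-Au$ on $\operatorname{epi}g\times X$. Robinson's condition $0\in\operatorname{int}D$ is the case $M=Y$, $e=0$.
- Under (H), take for $N$ a small closed ball of $\bar y+L$ around the point of continuity. The open mapping theorem gives (C) with $M=Y$, $e=0$.

Under (C), fix $\kappa\ge0$ such that

$$g(y)-g(\bar y)-\langle x^*,u\rangle\le\kappa\qquad(y\in N,\ u\in kB_X).\tag{2.2}$$

Write $Y=M\oplus Z$, give $Z$ a Euclidean norm $|\cdot|$, and give $Y$ the equivalent sum norm. Let $w=P+Q$ and $w_t=P_t+Q_t$ be the corresponding decompositions. Since $D\subset M$,

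$$G_t(h,v)<\infty\ \Longrightarrow\ v\in M.\tag{2.3}$$

A *gauge* is a positive nondecreasing $C^\infty$ function $\sigma$ on $(0,\infty)$ such that $\sigma(t)$, $t\sigma'(t)$ and $t^2\sigma''(t)$ tend to zero with $t$.

Call a set $S\subset(0,\infty)\times X$ *$\sigma$-inessential* if there is a continuous map $\nu:S\to Z$ with $|\nu|=1$ and

$$\nu(t,h')=Q(h')/|Q(h')|\quad\text{whenever }|Q(h')|\ge\sigma(t).$$

Otherwise $S$ is *$\sigma$-essential*. We omit the prefix when $\sigma(t)=t$. A subset of a $\sigma$-inessential set is $\sigma$-inessential. If $Z=\{0\}$, essential simply means nonempty.

Given $h\in X$, put $\Pi_\varepsilon=(0,\varepsilon]\times(h+\varepsilon B_X)$ and define

$$S(a,\varepsilon,\sigma)=\{(t,h')\in\Pi_\varepsilon:\ G_t(h',P(h')-\sigma(t)e)<a\},$$

$$T(a,\varepsilon)=\{(s,h')\in\Pi_\varepsilon:\ G(h',P(h')-se)\le a\},$$

$$U(h)=\inf\{a\in\mathbb R:\ S(a,\varepsilon,\sigma)\text{ is $\sigma$-essential for all $\varepsilon>0$ and all gauges }\sigma\},$$

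$$U_0(h)=\inf\{a\in\mathbb R:\ T(a,\varepsilon)\text{ is essential for all }\varepsilon>0\}.$$

When $M=Y$, these definitions reduce to

$$U(h)=\sup_\sigma\ \liminf_{t\to+0,\ h'\to h}G_t\big(h',w(h')-\sigma(t)e\big),\qquad U_0(h)=\liminf_{s\to+0,\ h'\to h}G\big(h',w(h')-se\big).\tag{2.4}$$

**THEOREM 1.** *Assume (C), and let $x^*\in X^*$ be arbitrary.*

*(a) For every $F\in\mathcal J$ and every $h\in X$,*
$$G(h,w(h))\le f''_-(h)\le U(h).$$

*(b) If $h\ne0$, both bounds are exact:*
$$\min_{F\in\mathcal J}f''_-(h)=G(h,w(h)),\qquad\sup_{F\in\mathcal J}f''_-(h)=U(h).$$
*Thus (1.3) holds at $h$ for all $F\in\mathcal J$ if and only if $U(h)=G(h,w(h))$. The minimum is attained by a $C^2$ map. In the supremum it suffices to use $C^2$ maps if $M=Y$, and $C^1$ maps if $\dim X<\infty$.*

*(c) If $M=Y$, then $f''_-(h)\le U_0(h)$ for all $F\in\mathcal J$ and all $h$. If $\dim X<\infty$ and either $M=Y$ or $G=G^+$, then $U(h)=U_0(h)$ for all $h\ne0$.*

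In particular, for $h\neq0$ the value $U(h)$ does not depend on the choices of $e$ and $Z$. When $M=Y$, the criterion in (b) is necessary and sufficient in the smoothness class of [7] as well. When $M\ne Y$, it is sufficient in that class, and we assert its necessity only for the larger classes named in (b).

The corollaries use one elementary inequality. Let $y\in\operatorname{dom}g$, $u\in X$, $\mu>0$ and $\lambda=\mu t^2<1$. By convexity of $g$,

$$\begin{aligned}&G_t\big((1-\lambda)h+\mu tu,\ (1-\lambda)v+\mu(y-\bar y-Au)\big)\\&\qquad\le(1-\lambda)G_t(h,v)+\mu\big[g(y)-g(\bar y)-\langle x^*,u\rangle\big].\end{aligned}\tag{2.5}$$

Passing to the limit, we obtain

$$G\big(h,v+\mu(y-\bar y-Au)\big)\le G(h,v)+\mu\big[g(y)-g(\bar y)-\langle x^*,u\rangle\big].\tag{2.6}$$

Under (C) it follows that

$$G(h,v+\mu e)\le G(h,v)+\kappa\mu.\tag{2.7}$$

**Proposition 1.** *If $\Omega(x^*)\ne\emptyset$, then $G>-\infty$ everywhere and $f''_-(0)=f''_+(0)=G(0,0)=0$. If $\Omega(x^*)=\emptyset$, then $G$ takes no finite value. In either case, $G(h,v)<\infty$ implies $h\in K(x^*)$.*

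*Proof.* For $y^*\in\partial g(\bar y)$ we have

$$G_t(h,v)\ge t^{-1}\langle A^*y^*-x^*,h\rangle+\langle y^*,v\rangle.\tag{2.8}$$

Together with $G(0,0)\le f''_-(0)\le f''_+(0)\le0$, this gives the first and last assertions.

Consider the convex cone generated by the pairs $(y-\bar y-Au,r)$ with $r\ge g(y)-g(\bar y)-\langle x^*,u\rangle$. If $(0,-1)$ is not in its closure, separation yields $y^*$ such that
$$\langle y^*,y-\bar y-Au\rangle\le g(y)-g(\bar y)-\langle x^*,u\rangle\quad\text{for all }y,u.$$
This means that $y^*\in\Omega(x^*)$. If $(0,-1)$ is in the closure, then (2.6) and lower semicontinuity give $G(h,v)\le G(h,v)-1$. ∎

So the existence of multipliers follows whenever (1.3) holds at one $h$ with a finite value.

**Corollary 1** (Ioffe [7]; Penot). *Suppose (C) holds with $M=Y$ and $e=0$. Then for all $F\in\mathcal J$ and all $h$,*
$$f''_-(h)=G(h,w(h))=\liminf_{t\to+0,\ h'\to h}G_t(h',w(h)).$$
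*Either $\Omega(x^*)\ne\emptyset$ or $f''_-(0)=-\infty$. If $f''_-(h)<\infty$, then $h\in K(x^*)$.*

*Proof.* Taking $h'=h$ in (2.4) gives $U_0(h)\le G(h,w(h))$. The first equality now follows from (a) and (c).

Let $t_j\to+0$, $h_j\to h$, $v_j\to w(h)$ realize $G(h,w(h))$, and fix $\mu>0$. For large $j$, condition (C) gives $(y_j,u_j)\in N\times kB_X$ with
$$(1-\mu t_j^2)v_j+\mu(y_j-\bar y-Au_j)=w(h).$$
By (2.5), the last lower limit in the statement is at most $G(h,w(h))+\kappa\mu$. Letting $\mu\to0$ proves the second equality. The rest follows from Proposition 1 and $G(0,0)\le0$. ∎

The next corollary covers, in particular, finitely many inequality constraints without a constraint qualification. Let $D^\circ=\{y^*:\langle y^*,d\rangle\le0\text{ for all }d\in D\}$.

**Corollary 2.** *Let $X,Y$ be finite dimensional, $g$ polyhedral, $\operatorname{int}D\ne\emptyset$ and $\Omega(x^*)\ne\emptyset$. Let $0\ne h\in K(x^*)$ satisfy $\langle y^*,w(h)\rangle\le0$ for all $y^*\in D^\circ$. Then*
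$$f''_-(h)=\max_{y^*\in\Omega(x^*)}\langle y^*,w(h)\rangle\quad\text{for all }F\in\mathcal J$$
*if and only if $h$ is a limit of vectors $h'\in K(x^*)$ such that $\langle y^*,w(h')\rangle<0$ for all nonzero $y^*\in D^\circ$.*

*Proof.* Near $\bar y$ we have $g(y)=g(\bar y)+g'(\bar y;y-\bar y)$. For $h'\in K(x^*)$ and small $t$, sublinearity gives
$$G_t(h'+tu,v)\le g'(\bar y;v+Au)-\langle x^*,u\rangle.$$
Minimize over $u$, and use linear programming duality and (2.8). It follows that $G(h',\cdot)$ is the support function of $\Omega(x^*)$. For $h'\notin K(x^*)$ it is identically $+\infty$.

The recession cone of the polyhedron $\Omega(x^*)$ is $D^\circ$. Its support function is therefore finite exactly on the polar of $D^\circ$, and is continuous relative to that cone. Moreover, $\langle y^*,e\rangle<0$ for nonzero $y^*\in D^\circ$. Hence $w(h')-se$ belongs to the polar for some, and then all small, $s>0$ exactly when the strict inequalities hold.

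By (2.4), $U_0(h)$ equals the stated maximum if $h$ is a limit of such $h'$, and equals $+\infty$ otherwise. Apply (b) and (c). ∎

**Example 1.** Let $X=Y=\mathbb R^2$, with $\bar x,\bar y,A,x^*$ all zero. Put $g(y)=y_1^2/y_2$ for $y_2>0$, $g(0)=0$, and $g=+\infty$ elsewhere. Then $G(h,v)=g(v)$, and we may take $e=(0,1)$. Let $h=(1,0)$.

For $w(x)=(x_1x_2,x_2^2)$, Theorem 1(c) and (2.4) give $G(h,w(h))=0$ and $U(h)=1$. So the two bounds may be finite and different.

For $w(x)=(x_2^2,x_2^2)$ both bounds are zero. Thus (1.3) holds at $h$ for every $F\in\mathcal J$, although $A=0$ and $w'(h)=0$, which excludes 2-regularity. One such map is $F(x)=(x_2^2,x_2^2-\varphi(x_1))$, with $\varphi(t)=\exp(-1/t^2)$ and $\varphi(0)=0$. The distance from $(t,0)$ to $\operatorname{dom}f$ is of order $\sqrt{\varphi(t)}$, while the distance from $F(t,0)$ to $\operatorname{dom}g$ is $\varphi(t)$. So the subregularity estimate fails even if the residual is divided by an arbitrary power of $\|x\|$.

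**Example 2.** Let $X=\mathbb R\times\mathbb C$, $Y=\mathbb C$, $A=0$, $x^*=0$, and let $g$ be the indicator of $\{0\}$. Take $w(\xi,z)=z^2$ and $h=(1,0)$. For small $s$, the set $T(0,\varepsilon)$ contains the disc $\{(s,(1,z)):|z|^2\le s\}$, on whose boundary $Q/|Q|$ has degree two. So $T(0,\varepsilon)$ is essential, and $U(h)=0=G(h,w(h))$.

## 3. PROOF OF THE THEOREM

We need two simple observations.

First, *every function $\omega(t)$ that tends to zero as $t\to+0$ is majorized near zero by a gauge.* Choose positive $t_j$ with $t_{j+1}<t_j/2$ and $\omega\le2^{-j}$ on $(0,t_j]$. Let $\beta$ be smooth and nondecreasing, equal to $0$ on $(0,1/2]$ and to $1$ on $[1,\infty)$. Then $\sigma(t)=\sum_{j\ge1}2^{-j}\beta(t/t_j)$ is a gauge, and $\sigma\ge2^{-j}$ on $[t_{j+1},t_j]$.

Second, *a set $S$ is $\sigma$-inessential if there is a continuous map*

$$q:S\to Z\setminus\{0\}\quad\text{with}\quad|q(t,h')-Q(h')|<\sigma(t)/2.\tag{3.1}$$

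Indeed, put $\theta=\min\{1,\max\{0,2|Q|/\sigma-1\}\}$. The map $(1-\theta)q+\theta Q$ does not vanish, since $\theta>0$ implies $|Q|>\sigma/2$. It equals $Q$ where $|Q|\ge\sigma$. Dividing it by its norm gives $\nu$.

All the upper estimates come from the following lemma.

**Basic Lemma.** *Assume (C). Let $F\in\mathcal J$, $a\in\mathbb R$ and $f''_-(h)>a$. Then there are $\varepsilon>0$ and a gauge $\sigma$ with the following property. On the set $\mathcal S$ of all $(t,s,h',v)$ such that*

$$0<t\le\varepsilon,\quad\sigma(t)\le s\le\varepsilon,\quad\|h'-h\|\le\varepsilon,\quad\|v-P(h')+se\|\le\rho s/8,\quad G_t(h',v)<a,\tag{3.2}$$

*there is a continuous map $q:\mathcal S\to Z\setminus\{0\}$ with $|q-Q(h')|\le s/4$.*

*Proof.* 1. For $m\in2\rho B_M$, consider the solutions $(y,u)\in N\times kB_X$ of
$$y-\bar y-Au=e+m.$$
By (C), they form a nonempty closed convex set.

This set depends lower semicontinuously on $m\in\rho B_M$. Indeed, if $\mu=\|m'-m\|/\rho\in(0,1]$, then $m'=(1-\mu)m+\mu m''$ with $m''\in2\rho B_M$. By convexity, each solution for $m$ lies within $\mu\operatorname{diam}(N\times kB_X)$ of a solution for $m'$.

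Michael's theorem [8] states that a lower semicontinuous multifunction from a metric space to a Banach space, with nonempty closed convex values, has a continuous selection. Let $\pi=(\pi_1,\pi_2)$ be such a selection on $\rho B_M$.

2\. Suppose $\Theta:kB_X\to M$ satisfies

$$\|\Theta(0)\|\le\rho/2,\qquad\operatorname{Lip}(\Theta)\le\rho/(2k).\tag{3.3}$$

Put $u_0=0$, $m_1=2\Theta(0)$, and for $j\ge1$,
$$u_j=\sum_{i=1}^j2^{-i}\pi_2(m_i),\qquad m_{j+1}=2^{j+1}\big[\Theta(u_j)-\Theta(u_{j-1})\big].$$
Since $\|u_j-u_{j-1}\|\le2^{-j}k$, all $m_j$ belong to $\rho B_M$. The pair $(y,u)=\sum_j2^{-j}\pi(m_j)$ belongs to $N\times kB_X$, and

$$y-\bar y-Au=e+\sum_j2^{-j}m_j=e+\Theta(u).\tag{3.4}$$

If $\Theta$ is jointly continuous in $u$ and a parameter, then each $m_j$ is continuous in the parameter. So is $(y,u)$, by uniform convergence.

3\. Choose $a'\in(a,f''_-(h))$ and $\varepsilon_0\in(0,1]$ such that

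$$G_t(h'',w_t(h''))>a'\qquad(0<t\le\varepsilon_0,\ \|h''-h\|\le\varepsilon_0).\tag{3.5}$$

Choose a gauge $\sigma$ such that, for small $t$,

$$\|w_t-w\|\le\tfrac18\min\{\rho,1\}\,\sigma(t)\quad\text{on }h+B_X.\tag{3.6}$$

The number $\varepsilon$ will be decreased finitely many times, and all estimates below are uniform on $\mathcal S$.

Let $(t,s,h',v)\in\mathcal S$. By (2.3), $v\in M$. Put $\lambda=st^2$, and for $u\in kB_X$ put
$$h_u=(1-\lambda)h'+stu,\qquad\Theta(u)=s^{-1}\big[P_t(h_u)-(1-\lambda)v\big]-e.$$
Then $\|h_u-h'\|=O(st)$, so $\|h_u-h\|\le\varepsilon_0$ when $\varepsilon$ is small. We have
$$s\Theta(0)=[P_t(h_0)-P(h_0)]+[P(h_0)-P(h')]+[P(h')-se-v]+\lambda v.$$
The first and third terms have norm at most $\rho s/8$, and the other two are $O(st^2)$. Also $\operatorname{Lip}(\Theta)\le t\operatorname{Lip}(P_t)$, which tends to zero by (2.1). Thus (3.3) holds for small $\varepsilon$.

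Step 2 gives $(y,u)$ depending continuously on $(t,s,h',v)$. With $h''=h_u$, equation (3.4) reads
$$P_t(h'')=(1-\lambda)v+s(y-\bar y-Au).$$
Apply (2.5) with $\mu=s$. For small $\varepsilon$,
$$G_t(h'',P_t(h''))\le(1-\lambda)a+\kappa s<a'.$$
Comparison with (3.5) shows that $w_t(h'')\ne P_t(h'')$. Hence $q:=Q_t(h'')$ does not vanish. This map is continuous on $\mathcal S$, and by (3.6),
$$|q-Q(h')|\le s/8+O(st)\le s/4.\qquad∎$$

**Proof of Theorem 1.** 1. *Part (a).* The first inequality follows from (2.1).

Let $a<f''_-(h)$, and take $\varepsilon,\sigma$ from the Basic Lemma. Choose $\varepsilon'\le\varepsilon$ with $\sigma(\varepsilon')\le\varepsilon$. The continuous map
$$(t,h')\mapsto\big(t,\sigma(t),h',P(h')-\sigma(t)e\big)$$
sends $S(a,\varepsilon',\sigma)$ into $\mathcal S$. By (3.1), this set is $\sigma$-inessential, and the same is true at all lower levels. Hence $U(h)\ge a$.

2\. *The minimum in (b).* Let $h\ne0$, and fix $\ell\in X^*$ with $\ell(h)=1$. Take $t_j\to+0$, $h_j\to h$, $v_j\to w(h)$ with $G_{t_j}(h_j,v_j)\to G(h,w(h))$. Passing to a subsequence, we may assume that the numbers $\tau_j=t_j\ell(h_j)$ are positive and $\tau_{j+1}<\tau_j/4$.

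Let $\alpha$ be a smooth function supported in $(1/2,2)$ with $\alpha(1)=1$. Put
$$R(\tau)=\sum_j\alpha(\tau/\tau_j)\,t_j^2\,\big(v_j-w(h_j)\big).$$
The terms have disjoint supports, and $R^{(i)}(\tau)=o(|\tau|^{2-i})$ for $i=0,1,2$. Therefore
$$F(\bar x+x)=\bar y+Ax+w(x)+R(\ell(x))$$
is a $C^2$ member of $\mathcal J$. It satisfies $w_{t_j}(h_j)=v_j$, so $f''_-(h)=G(h,w(h))$.

3\. *The supremum in (b).* Let $a<U(h)$. Then some set $S=S(a,\varepsilon,\sigma)$ is $\sigma$-inessential, with a map $\nu$ as in the definition. We construct $F\in\mathcal J$ with $f''_-(h)\ge a$.

Put $\phi(\tau)=\tau^2\sigma(\tau)$ for $\tau>0$ and $\phi(\tau)=0$ for $\tau\le0$. This function is nondecreasing and $C^2$, and it vanishes at zero together with its first two derivatives. Let
$$\Sigma=\{th':(t,h')\in S,\ \ell(h')=1\}.$$
We regard $\nu$ as a continuous map on $\Sigma$ by means of $x\mapsto(\ell(x),x/\ell(x))$. Put $r(x)=\phi(\|\ell\|\,\|x\|)$. Since $r(x)\ge\phi(\ell(x))$,

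$$\nu(x)=Q(x)/|Q(x)|\qquad\text{if }x\in\Sigma,\ |Q(x)|\ge r(x).\tag{3.7}$$

Let $\zeta_i$ run through an orthonormal basis of $Z$ and the negatives of its elements. Let $C_i$ be the closure of
$$\{0\}\cup\{x\in\Sigma:\langle\nu(x),\zeta_i\rangle\le0\},$$
and put $\psi_i(x)=\operatorname{dist}(x,C_i)^3$. For $x\in\Sigma$, continuity of $\nu$ shows that $\psi_i(x)>0$ exactly when $\langle\nu(x),\zeta_i\rangle>0$.

Choose a smooth $\vartheta:Z\to[0,1]$ equal to $0$ for $|z|\le1$ and to $1$ for $|z|\ge2$. Define $\tilde Q(0)=0$ and
$$\tilde Q(x)=\vartheta\big(Q(x)/r(x)\big)Q(x)+\sum_i\psi_i(x)\zeta_i\qquad(x\ne0).$$
Let $x\in\Sigma$. By (3.7) and the choice of $\psi_i$, each term has a nonnegative inner product with $\nu(x)$, and at least one term of the sum has a positive one. Hence

$$\tilde Q(x)\ne0\qquad(x\in\Sigma).\tag{3.8}$$

Now set
$$F(\bar x+x)=\bar y+Ax+P(x)-\phi(\ell(x))e+\tilde Q(x).$$

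To check that $F\in\mathcal J$, write $Q-\vartheta(Q/r)Q=r\chi(Q/r)$, where $\chi(z)=(1-\vartheta(z))z$ is smooth with compact support. The function $(z,r)\mapsto r\chi(z/r)$ is $O(r)$ and has a bounded gradient on $r>0$. Both $Q$ and $r$ have Lipschitz constants $O(\delta)$ on $\delta B_X$. Moreover, $\psi_i(x)\le\|x\|^3$, and $\psi_i$ has Lipschitz constant at most $3\delta^2$ on that ball. Thus $\tilde Q-Q$ is $o(\|x\|^2)$ and has Lipschitz constant $O(\delta)$ on $\delta B_X$. This proves $F\in\mathcal J$.

If $M=Y$, then $\Sigma$ is empty, $\tilde Q=0$, and $F$ is $C^2$. If $\dim X<\infty$, use a Euclidean norm in $r$, and replace $\psi_i$ by the product of $\|x\|^4$ and a nonnegative smooth function with zero set $C_i$. Then $F$ is $C^1$.

Let $(t,h')\in\Pi_\varepsilon$ and $\ell(h')=1$. Then
$$w_t(h')=P(h')-\sigma(t)e+t^{-2}\tilde Q(th').$$
Suppose $G_t(h',w_t(h'))<a$. By (2.3), $\tilde Q(th')=0$. But then $(t,h')\in S$, contrary to (3.8). So the difference quotient is at least $a$ at all such points.

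For arbitrary $h'$ near $h$, replace $(t,h')$ by $(t\ell(h'),h'/\ell(h'))$. This multiplies the quotient by $\ell(h')^{-2}$, which tends to $1$. Therefore $f''_-(h)\ge a$, and (b) is proved.

4\. *The estimate $f''_-\le U_0$ when $M=Y$.* Let $a<f''_-(h)$. Since $Z\setminus\{0\}$ is empty, so is the set $\mathcal S$ of the Basic Lemma.

Fix $s\in(0,\varepsilon]$ and $h'$ with $\|h'-h\|<\varepsilon$. For small $t$ and for $(h'',v)$ near $(h',w(h')-se)$, the quadruple $(t,s,h'',v)$ satisfies the first four conditions in (3.2). So the last one fails, and $G(h',w(h')-se)\ge a$. Hence $U_0(h)\ge a$.

5\. *The same estimate when $\dim X<\infty$ and $G=G^+$.* Let $b<a<f''_-(h)$, and take $\varepsilon,\sigma,q$ from the Basic Lemma. It suffices to show that $T=T(b,\varepsilon/2)$ is inessential. We may assume it is nonempty.

For $(s,h')\in T$ put $z(s,h')=(h',P(h')-se)$. These points lie in a compact set on which $G^+=G\le b$. The functions $\operatorname{dist}(\cdot,\{G_t<a\})$ are 1-Lipschitz and tend to zero pointwise on that set. So their maximum $d(t)$ over the set tends to zero.

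Fix a small $\eta>0$. Choose a continuous function $t(s)\in(0,\varepsilon]$ with $\sigma(t(s))\le s$ and $d(t(s))<\eta s$. The convex sets
$$\Phi(s,h')=\{z:\ G_{t(s)}(z)<a,\ \|z-z(s,h')\|<\eta s\}$$
are nonempty. We use the identity

$$G_{t/\gamma}(\gamma h,\gamma^2v)=\gamma^2G_t(h,v)\qquad(\gamma>0).\tag{3.9}$$

If $(h_1,v_1)\in\Phi(s_0,h_0)$, then $(\gamma h_1,\gamma^2v_1)$ with $\gamma=t(s_0)/t(s)$ is a continuous selection of $\Phi$ near $(s_0,h_0)$. A partition of unity gives a continuous selection $(\tilde h,\tilde v)$ on all of $T$.

The maps $P$ and $Q$ are Lipschitz on bounded sets. So, if $\eta$ is small enough,
$$(t(s),s,\tilde h,\tilde v)\in\mathcal S,\qquad|Q(\tilde h)-Q(h')|<s/4.$$
Composing with $q$, we obtain a nonvanishing continuous map on $T$ whose distance from $Q(h')$ is less than $s/2$. By (3.1), $T$ is inessential.

6\. *End of the proof of (c).* By (b) and Steps 4 and 5, it remains to show that $U(h)\ge U_0(h)$ when $\dim X<\infty$.

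Let $a<U_0(h)$, so that some $T=T(a,\varepsilon)$ is inessential. The sets $T$ and $T'=\{(s,h')\in\Pi_\varepsilon:|Q(h')|\ge s\}$ are closed in $\Pi_\varepsilon$. The map equal to $\nu$ on $T$ and to $Q/|Q|$ on $T'$ is continuous. By Tietze's theorem it extends to a continuous map $\Pi_\varepsilon\to Z$. The set $O$ on which the extension is nonzero is open in $\Pi_\varepsilon$, contains $T$, and is inessential.

Put
$$\omega(t)=\sup\{s:\ (s,h')\in\Pi_\varepsilon\setminus O\ \text{ and }\ G_t(h',P(h')-se)<a\ \text{ for some }h'\},$$
with $\sup\emptyset=0$. Then $\omega(t)\to0$. Otherwise compactness would produce a point of $\Pi_\varepsilon\setminus O$ that belongs to $T$.

Take a gauge with $\sigma>\omega$ near zero. For small $\varepsilon'$, the map $(t,h')\mapsto(\sigma(t),h')$ sends $S(a,\varepsilon',\sigma)$ into $O$. Hence $S(a,\varepsilon',\sigma)$ is $\sigma$-inessential, and $U(h)\ge a$. ∎

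## 4. AN APPLICATION: ALMOST ALL SECOND DERIVATIVES

Genericity results such as those of Spingarn and Rockafellar [14] perturb the constraints so as to restore regularity. Here we keep $g,\bar y,A,x^*$ fixed and vary only $w$. If Robinson's condition fails, it therefore fails for every map under consideration. The exceptional sets below may depend on the fixed data, but not on the direction $h$ or on the remainder in (1.1).

**THEOREM 2.** *Let $X$ be separable, and assume (C) with $M=Y$. Let $p$ be a continuous quadratic form that is positive on $X\setminus\{0\}$, and put $w^c(h)=w(h)+c\,p(h)e$. Then for all but countably many $c\in\mathbb R$,*
$$f''_-(h)=G(h,w^c(h))\qquad\text{for all }F\in\mathcal J(w^c)\text{ and all }h\ne0.$$

Such a form always exists: take $p=\sum2^{-i}\ell_i^2$, where the $\ell_i\in X^*$ have norm one and separate points.

*Proof.* Let $U^c$ be the function $U$ corresponding to $w^c$. By Theorem 1(b), it is a supremum of l.s.c. functions on $X\setminus\{0\}$, and so is l.s.c. there. For $c<c'$ and $h\ne0$, Theorem 1(b), (c) and (2.7) give

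$$U^{c'}(h)\le\liminf_{s\to+0}G\big(h,w^{c'}(h)-se\big)\le G(h,w^c(h))+\kappa(c'-c)p(h).\tag{4.1}$$

Fix a countable base of bounded open sets for $X\setminus\{0\}$. If $c$ is exceptional, there are a set $V$ in this base and rationals $a<b$ such that
$$U^c>b\ \text{ on }V,\qquad G(h,w^c(h))<a\ \text{ for some }h\in V.$$
If $c<c'$ correspond to the same triple $(V,a,b)$, then (4.1) yields
$$b-a<\kappa(c'-c)\sup_Vp.$$
So the values of $c$ corresponding to one triple are uniformly separated, and hence countable. There are only countably many triples. ∎

In finite dimensions there is a corresponding result in every codimension.

**THEOREM 3.** *Let $X=\mathbb R^n$, $Y=\mathbb R^m$, and let $g$ be any convex function finite at $\bar y$. In the space of quadratic maps there is a set $\mathcal E$, of Hausdorff codimension at least one and hence of measure zero, such that*
$$f''_+(h)=G^+(h,w(h))\qquad\text{for all }w\notin\mathcal E,\ F\in\mathcal J(w),\ h\ne0.$$
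*If $G=G^+$, in particular if $g$ is semialgebraic, then (1.3) holds for the same $w,F,h$. If in addition $\Omega(x^*)\ne\emptyset$, then $f$ is twice epi-differentiable at $\bar x$ with respect to $x^*$.*

*Proof.* 1. By (3.9), both sides of the asserted equality are positively homogeneous of degree two. So it suffices to treat $h$ in one of the $2n$ hyperplanes $H=\{h:h_i=\pm1\}$. Identify $H$ with $\mathbb R^{n-1}$. Restriction to $H$ is a linear isomorphism from the quadratic maps onto the polynomial maps
$$w(\xi)=c+\Lambda\xi+R(\xi),$$
where $\Lambda$ is an $m\times(n-1)$ matrix and $R$ is homogeneous of degree two.

Since the $G_t$ are convex, so is the set $\{(z,a):G^+(z)<a\}$. Hence
$$\Gamma=\{(\xi,v)\in H\times Y:G^+(\xi,v)<\infty\}$$
is convex. Consider the following condition of 2-regularity type (compare [1]):

$$0\in\operatorname{int}\{v'-w(\xi)-w'(\xi)(\xi'-\xi):(\xi',v')\in\Gamma\}.\tag{4.2}$$

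Put $w$ in $\mathcal E$ if (4.2) fails at some $\xi$ with $(\xi,w(\xi))\in\Gamma$.

2\. We estimate the size of $\mathcal E$. If (4.2) fails, separation gives a unit normal $(\xi^*,v^*)$ to $\overline\Gamma$ at $(\xi,v)=(\xi,w(\xi))$ such that

$$v^*\ne0,\qquad\Lambda^Tv^*=-\xi^*-R'(\xi)^Tv^*,\qquad c=v-\Lambda\xi-R(\xi).\tag{4.3}$$

The point $\zeta=(\xi,v)+(\xi^*,v^*)$ lies on the boundary of the closed unit neighborhood of $\overline\Gamma$. Its projection onto $\overline\Gamma$ is $(\xi,v)$. So $\xi,v,\xi^*,v^*$ are Lipschitz functions of $\zeta$. The boundary of this convex neighborhood is covered by countably many Lipschitz images of subsets of $\mathbb R^{n+m-2}$.

Where $v_j^*\ne0$, equations (4.3) express $c$ and the $j$th row of $\Lambda$ as locally Lipschitz functions of $\zeta$, $R$ and the other rows. Apart from $R$, the number of parameters is
$$(n+m-2)+(m-1)(n-1)=mn-1,$$
whereas $(c,\Lambda)$ has $mn$ coordinates. Hence $\mathcal E$ has Hausdorff codimension at least one.

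3\. Let $w\notin\mathcal E$ and $h\in H$, and put $z_0=(h,w(h))$. By (2.1), $f''_+(h)\ge G^+(z_0)$. For the reverse inequality, suppose $G^+(z_0)<a<\infty$.

By (4.2), there are $z_1,\dots,z_{m+1}\in\Gamma$ whose images $d_i$ under the affine map in (4.2) are the vertices of a simplex $\Delta$ with $0\in\operatorname{int}\Delta$. For small $\delta>0$, convexity gives $G^+(z_0+\delta(z_i-z_0))<a$. So there are points
$$z_i(t)\to z_0+\delta(z_i-z_0)\qquad(t\to+0)$$
with $G_t(z_i(t))<a$ for all small $t$.

For $d=\sum\alpha_id_i\in\Delta$, written in barycentric coordinates, put
$$(h_t(d),v_t(d))=\sum\alpha_iz_i(t),\qquad\Psi_t(d)=\delta^{-1}\big[v_t(d)-w_t(h_t(d))\big].$$
By (2.1) and the expansion of $w$ at $h$,
$$\limsup_{t\to+0}\ \max_{d\in\Delta}\|\Psi_t(d)-d\|=O(\delta).$$
Thus, for small $\delta$ and then for all small $t$, the continuous map $d\mapsto d-\Psi_t(d)$ sends $\Delta$ into itself. By Brouwer's theorem, $\Psi_t$ has a zero $d$.

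The point $h'=h_t(d)$ lies within $O(\delta)$ of $h$, and convexity of $G_t$ gives $G_t(h',w_t(h'))<a$. Letting $\delta\to0$, we obtain $f''_+(h)\le a$.

The remaining assertions follow from $G(h,w(h))\le f''_-(h)\le f''_+(h)$ and, for $h=0$, from Proposition 1. ∎

For the lower epi-derivative we have assumed either $M=Y$ or $G=G^+$. The last example shows that (1.3) can fail for an open set of quadratic maps when neither is assumed.

**Example 3.** Let $X=\mathbb R^2$, $Y=\mathbb R^2\times\mathbb R$ and $Ax=(x,0)$, with $\bar x,\bar y,x^*$ all zero. Put $t_j=2^{-j^2}$ for $j\ge2$, and let $b_j$ be a dense sequence in the unit circle. Define
$$\psi(y)=\min\Big\{\sum\alpha_jt_j^2:\ y=\sum\alpha_jt_jb_j,\ \alpha_j\ge0,\ \sum\alpha_j\le1\Big\},$$
with $\psi(y)=+\infty$ if there is no such representation. The coefficient sequences form a compact set in the product topology, so the minimum is attained and $\psi$ is convex and l.s.c. Let $g(y,0)=\psi(y)$, and let $g(y,r)=+\infty$ for $r\ne0$.

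Take any $w=(P,Q)$ with $Q$ indefinite, and a unit vector $h$ with $Q(h)=0$. Then
$$G_{t_j}\big(b_j-t_jP(h),\,w(h)\big)\le1.$$
Passing to a subsequence with $b_j\to h$ gives $G(h,w(h))\le1$. We shall find a $C^2$ map in $\mathcal J(w)$ for which $f''_-(h)=+\infty$.

Fix $c>0$. Suppose that $r=\|y\|>0$ is small and $\psi(y)\le cr^2$, and put $C=4(c+1)$. In an optimal representation of $y$, the terms with $t_i\ge Cr$ contribute at most $r/4$ to the norm. So do those with $t_i\le r/C$. Hence $r/C<t_j<Cr$ for some $j$. All the other terms together contribute at most $cr^2/t_{j-1}+t_{j+1}=O(4^{-j}r)$. Therefore

$$y/\|y\|=b_j+O(4^{-j}).\tag{4.4}$$

Choose $c_j\in\{0,2^{1-j}\}$ with $|Q(b_j)+c_j|\ge2^{-j}$. Choose smooth functions $\beta_j$ equal to $1$ on $[t_j/j,\,jt_j]$ and supported in $[t_j/(2j),\,2jt_j]$, with $r^i\beta_j^{(i)}(r)$ uniformly bounded for $i\le2$. Their supports are disjoint, so
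$$F(x)=\Big(x+P(x),\ Q(x)+\|x\|^2\sum_jc_j\beta_j(\|x\|)\Big)$$
is a $C^2$ member of $\mathcal J(w)$.

Suppose $x\ne0$ is small and $f(x)\le c\|x\|^2$. Apply the preceding estimates to $y=x+P(x)$, with $2c$ in place of $c$. For the resulting index $j$, which is large, we get $\beta_j(\|x\|)=1$ and, by (4.4), $x/\|x\|=b_j+O(4^{-j})$. The last component of $F(x)$ is then
$$\|x\|^2\big(Q(b_j)+c_j+O(4^{-j})\big)\ne0,$$
which contradicts $f(x)<\infty$. Since $c$ was arbitrary, $f''_-(h)=+\infty$.
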